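# Inductive Inference of Pushdown Machines from Two Examples

Claude

*Autonomous unpublished manuscript*

#### Abstract

In timed inductive inference one is given triples $(w_i,b_i,t_i)$ and seeks a smallest machine that outputs the bit $b_i$ on the bit string $w_i$ within $t_i$ steps. Wehar showed that, for Turing machines with one work tape, the problem is in P when the number of triples is fixed. We ask what happens when the work tape is replaced by a stack. Our pushdown machines are deterministic and write at most two symbols per step, and their size is the number of states times the number of stack symbols. For any fixed number of triples, the problem can be solved in time $n^{O(\log\log n)}$. Assuming the Exponential Time Hypothesis, it cannot be solved in time $n^{o(\log\log n)}$, even for two triples. Under that hypothesis it is therefore neither in P nor NP-hard. We also show that the Turing machine problem for two triples is P-complete under logspace truth-table reductions.

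## 1 Introduction

**Definition 1.1.** A *pushdown machine* has a state set $Q$, a stack alphabet $\Gamma$, and a read-only input tape holding a bit string surrounded by blanks. It starts in a designated state, on input cell 1, with one designated symbol on the stack. It has one *rule* for each combination of state, input symbol and top stack symbol. A rule does one of the following:

- It halts and outputs a bit.
- It enters a state, replaces the top symbol by a string of at most two symbols, and moves the input head by at most one cell.

Each application of a rule is one step. If the stack becomes empty, there is no output. The *size* of the machine is $|Q|\cdot|\Gamma|$.

**Definition 1.2.** A machine *matches* $(w,b,t)$ if it outputs $b$ on input $w$ within $t$ steps. An instance of PIP consists of finitely many such triples, with each $t$ in unary, and an integer $s$. The question is whether some pushdown machine of size at most $s$ matches them all. We write $k$-PIP for the restriction to at most $k$ triples, and $n$ for the length of the instance.

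The same question for Turing machines with a read-only input tape, one work tape and at most $s$ states is the problem IIP, which Wehar [15] studied following unpublished work of Blum. He first solved 2-IIP in time $n^{O(\log\log n)}$ by showing that $O(\log n)$ states suffice. He then used the work tape to decode a number stored in the transition table. This lowers the bound to $O(\log n/\log\log n)$ states and puts $k$-IIP in P for every $k$. His machines have a fixed alphabet, so the result also holds when size is measured as states times tape symbols.

Wehar suggests that more powerful machines should be easier to infer, because their power can make them smaller. We test this suggestion by asking whether his theorem survives when the tape is weakened to a stack. The Exponential Time Hypothesis (ETH) [10] implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. Under ETH, we show that his first bound $n^{O(\log\log n)}$ is the right one for pushdown machines, up to the constant in the exponent.

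We know of no earlier work on PIP. Hardness results for inference usually use an unbounded number of labeled examples. This is so for DFAs [8], for DFAs given the prefixes of one string [7], and for programs [9]. Separating two words by a smallest DFA is NP-hard over unbounded alphabets; see [4, 13]. Small grammars that separate two words, with no time bounds, are studied in [6]. Our size measure, and the decomposition of a pushdown computation that we use, are familiar from work on unary pushdown automata [5].

Section 2 proves the upper bound. Section 3 shows that one carefully chosen deadline forces a small machine into one of two shapes, leaving only a permutation of its stack symbols free. Section 4 uses the second example to test a Boolean formula on that permutation. Section 5 returns to Turing machines. Throughout, logarithms are to base 2 and stacks are written with the top on the left. We often use the following fact.

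**Observation 1.1.** Suppose two words with different labels first differ in cell $d$, counting blanks. A machine that gives both labels correctly must scan cell $d$. So it takes at least $d$ steps on each word, and if it takes exactly $d$, then its first $d-1$ steps move right.

## 2 Construction for Pushdown Machines

**Proposition 2.1.** There is a constant $c$ such that $k\text{-PIP}\in \mathrm{NP}\cap\mathrm{DTIME}(n^{c\log\log n})$ for every fixed $k$.

*Proof.* By the claim below, for large $n$ we only need to consider machines of size at most $\min(s,2\log n)$. There are $2^{O(m\log m)}$ machines of size at most $m$, and each can be checked against the triples in polynomial time. We may guess one or try them all. ∎

**Claim 2.1.** If some pushdown machine matches $k$ given triples, then so does one with a single state and $\log n+O(k\log n/\log\log n)$ stack symbols.

*Proof.* As in [15], we build a decision tree and put timers on its edges. The input head always moves right.

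Let $C$ be a set of positive integers in which every element other than 1 is a sum of two elements. Let $T_1$ be the empty string. For each other element of $C$, fix one decomposition $a+b$ and introduce a symbol $T_{a+b}$ with the rule $T_{a+b}\to T_aT_b$ on every input symbol. By induction, $T_a$ is erased in exactly $a-1$ steps.

Call a set $I$ of triples *mixed* if it contains both labels. For mixed $I$, let $p(I)$ be the first cell in which the words of $I$ are not all equal. Since a matching machine exists, $p(I)$ exists, and by Observation 1.1 it is at most every time bound in $I$.

Starting from the set of all triples, we introduce symbols $V_I$ that will be on top at step $p(I)$. For an input symbol $x$, let $I_x$ consist of the triples of $I$ that have $x$ in cell $p(I)$. If $I_x$ is not mixed, then $V_I$ halts on $x$ with the common label of $I_x$, or with 0 if $I_x$ is empty. Otherwise, it is replaced by $T_{p(I_x)-p(I)}V_{I_x}$. For the root $I$, the start symbol is $V_I$ if $p(I)=1$, and otherwise it is a new symbol that is replaced by $T_{p(I)-1}V_I$. If the root is not mixed, the machine halts at once. This machine matches all the triples. It uses at most $k$ symbols besides the timers, and it requires $C$ to contain at most $k$ given numbers, each at most $n$.

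We build $C$ by Yao's method [16]. Include all powers of two up to $n$, and put $\ell=\lceil\frac12\log\log n\rceil$. If a required number $a$ has digits $a_i$ in base $2^\ell$, then
$$a=\sum_{1\le x<2^\ell}P_x,\qquad\text{where}\quad P_x=\sum_{i:\,a_i\ge x}2^{\ell i}.$$
The index sets of the sums $P_x$ are nested, so $O(\log n/\ell)$ additions produce all the nonzero $P_x$. At most $2^\ell$ further additions produce $a$. Thus each required number adds $O(\log n/\log\log n)$ elements to $C$. ∎

## 3 Forcing the Shape of the Machine

Put $v=01$ and $e_i=(3^i-1)/2$, so that $e_0=0$ and $e_{i+1}=3e_i+1$. For $r\ge4$, let $u=1v^{e_r}$. This is an alternating word of length $3^r$.

**Theorem 3.1.** Let $M$ have size at most $r+1$. Suppose that on input $u0$ it moves right for $3^r$ steps and halts in the next step. Then $M$ has one state and $r+1$ stack symbols. The symbols can be listed in two ways,
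$$A_1,\dots,A_r,H\qquad\text{and}\qquad B_0,\dots,B_{r-1},S,$$
so that $S$ is the start symbol and the rules on 0 and 1 have one of two shapes. With $A_0$ denoting the empty string, the *first shape* is
$$A_{j+1}\xrightarrow{0}B_jA_j,\qquad B_j\xrightarrow{1}A_jA_j\qquad(0\le j<r),$$
$$S\xrightarrow{1}A_rH,\qquad H\xrightarrow{0}\text{halt}.$$
The *second shape* differs only in the two rules
$$A_r\xrightarrow{0}B_{r-1}H,\qquad S\xrightarrow{1}A_{r-1}A_r.$$
All of these rules except the halting rule move right.

*Proof.* Replacing the input by the infinite word $1010\cdots$ does not change the run. Say that a step made at stack height $h$ *returns* if the height drops below $h$ in that step or a later one. Its *weight* is one plus the number of steps from it through the first such drop, inclusive.

A rule determines the state, the top symbol and the current letter, and hence all later letters. So the computation from a step until the height drops depends only on the rule applied in that step. Consequently, we can speak of returning rules and their weights. A non-returning rule is used only once, since two uses would be followed by the halting step after the same delay. Let the run use $p$ returning rules and $g$ non-returning rules. Then
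$$p+g\le 2r+2,$$
and $p\ge1$ because the run has more than $2r+2$ steps.

Consider a returning rule. Its *children* are the rules later applied to the symbols that it writes, and these also return. A rule that writes nothing has weight 2. A rule with one child of weight $U'$ has weight $U'+1$. A rule with two children of weights $U'$ and $U''$, in this order, has weight $U'+U''$. The first child reads the opposite letter from its parent. The second child starts $U'-1$ steps after the first, so
$$\text{two children read the same letter if and only if the first has odd weight.}\tag{1}$$

Number the returning rules so that their weights satisfy $U_1\le\dots\le U_p$. Children precede their parents, and $U_1=2$. Put $U_0=1$ and $F_i=U_i+U_{i-1}$. Call an index $i\ge2$ a *doubling* if $U_{i-1}$ is odd and $U_i=2U_{i-1}$. The index 2 is not a doubling, and no two consecutive indices are doublings. By (1), if both children of rule $i$ are rule $i-1$, then $i$ is a doubling. Hence
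$$U_i\le F_{i-1}\quad\text{whenever $i\ge2$ is not a doubling.}\tag{2}$$

**Claim 3.1.** For indices between 1 and $p$, we have $F_{2j-1}\le3^j$ and $F_{2j}\le5\cdot3^{j-1}$. If $F_{2j-1}=3^j$, then $U_0,\dots,U_{2j-1}$ is the sequence $1,2,3,6,\dots,3^{j-1},2\cdot3^{j-1}$.

*Proof.* We have $F_1=3$ and $F_2\le5$. For $i\ge3$, inequality (2) gives three cases.

- If $i$ is a doubling, then $F_i=3U_{i-1}\le3F_{i-2}$.
- If $i-1$ is a doubling, then $i\ge4$ and $F_i\le5U_{i-2}\le5F_{i-3}$.
- Otherwise, $F_i\le F_{i-1}+F_{i-2}$.

We use induction. For $i=2j$, the three bounds are at most $15$, $15$ and $14$ times $3^{j-2}$. For $i=2j-1$, they are at most $27$, $25$ and $24$ times $3^{j-3}$. So $F_{2j-1}=3^j$ requires that $2j-1$ is a doubling and that $U_{2j-2}=F_{2j-3}=3^{j-1}$. This proves the claim. ∎

Since $U_i\le2U_{i-1}$, we have $U_i\le\frac23F_i$, and therefore
$$U_{2j-1}\le2\cdot3^{j-1},\qquad U_{2j}\le10\cdot3^{j-2}.\tag{3}$$

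Now consider the non-returning steps, which include the first step and the last. If step $\tau$ is non-returning and is not the last, let $\tau+V$ be the next non-returning step. Either $V=1$, or step $\tau$ writes two symbols and step $\tau+1$ returns with weight $V$. Thus
$$3^r=V_1+\dots+V_{g-1},$$
where each term is one of $U_0,\dots,U_p$. We go through the values of $g$.

*Case $g\ge5$.* For $g=5$ we have $p\le2r-3$, and (3) bounds the sum by $8\cdot3^{r-2}<3^r$. Each further increase of $g$ multiplies this bound by at most $\frac54\cdot\frac35<1$. So this case is impossible.

*Case $g=4$.* Here $p\le2r-2$. Unless all three terms come from rule $p$, the sum is at most $U_p+F_p\le\frac53F_p\le\frac{25}{27}3^r$. If they all come from rule $p$, then that rule is used at two times that differ by the odd number $3^{r-1}$. It would then read two different letters. So this case is impossible too.

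*Case $g=3$.* Here $p\le2r-1$. The sum is odd, so $V_1\ne V_2$ and $3^r\le F_p$. By Claim 3.1, $p=2r-1$, the weights are $2,3,6,\dots,3^{r-1},2\cdot3^{r-1}$, and $V_1,V_2$ are the two largest of them.

*Case $g=2$.* Here $3^r=U_i$ for some $2\le i\le p\le2r$. This number is odd, so (2) gives $3^r\le F_{i-1}$. By Claim 3.1, $i=p=2r$ and the weights are $2,3,6,\dots,2\cdot3^{r-1},3^r$.

In both remaining cases the weights are distinct. Let $\alpha_j$ be the rule of weight $3^j$ and $\beta_j$ the rule of weight $2\cdot3^j$. The weights determine the children. The rule $\beta_0$ writes nothing, and $\alpha_1$ has the single child $\beta_0$. For $j\ge1$, both children of $\beta_j$ are $\alpha_j$, and the children of $\alpha_{j+1}$ are $\alpha_j$ and $\beta_j$ in some order. Since $\beta_j$ and its first child $\alpha_j$ read different letters, (1) shows that the first child of $\alpha_{j+1}$ is $\beta_j$. It follows that all the $\alpha_j$ read one letter and all the $\beta_j$ read the other.

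If $g=2$, then step 2 uses $\alpha_r$. If $g=3$, then steps $2$ and $2+V_1$ use $\alpha_{r-1}$ and $\beta_{r-1}$ in some order. They read different letters, so $V_1$ is odd and step 2 uses $\alpha_{r-1}$. In either case the $\alpha_j$ read 0 and the $\beta_j$ read 1. The first non-returning rule reads 1, and the others read 0. So the run uses $r+1$ rules on each letter.

Finally, $\beta_0$ is the only rule in the run that lowers the stack. Every second child is therefore applied in the state that $\beta_0$ enters. Hence $\alpha_1,\dots,\alpha_{r-1}$ have the same state and letter, which gives $|\Gamma|\ge r-1>(r+1)/2$. So $|Q|=1$ and $|\Gamma|=r+1$, and we have found every rule on 0 and 1.

Let $A_j$ and $B_j$ be the symbols to which $\alpha_j$ and $\beta_j$ apply. Let $S$ and $H$ be the symbols of the first and last steps. If $g=3$, let $A_r$ be the symbol of the middle non-returning step. Then $g=2$ gives the first shape and $g=3$ gives the second. ∎

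## 4 Reduction for Two Triples

**Theorem 4.1.** Given a Boolean formula $\varphi$ with $N\ge2$ variables, one can construct in deterministic time $2^{O(N/\log N)}|\varphi|^{O(1)}$ an instance of 2-PIP that is positive if and only if $\varphi$ is satisfiable. When it is positive, it has a solution with one state whose input head always moves right.

*Proof.* Theorem 3.1 does not say which $A_i$ is equal to which $B_j$. We will store a truth assignment in this correspondence.

Let $\ell\ge1$ be least with $\ell2^\ell\ge N$. Put $h=2^\ell$ and $m=2h+2$, so that $6\le m=O(N/\log N)$. Permutations of $\{1,\dots,m\}$ act on the right. Call a permutation $\sigma$ *admissible* if it fixes $m-1$ and $m$. Write
$$\rho_1=\sigma,\qquad\rho_2=(1\;2\;\cdots\;m),\qquad\rho_3=(1\;2).$$
The first claim is an application of Barrington's commutator method [1]. The idea of packing $N$ bits into a permutation of $O(N/\log N)$ points is familiar from [12].

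**Claim 4.1.** In time $2^{O(m)}|\varphi|^{O(1)}$ one can find $a_1,\dots,a_L\in\{1,2,3\}$ such that $\varphi$ is satisfiable if and only if $\rho_{a_1}\cdots\rho_{a_L}$ maps $1$ to $m$ for some admissible $\sigma$.

*Proof.* For $h<i\le2h$, let $c_i$ be the number of $j<i$ with $j\sigma<i\sigma$. Every sequence with $0\le c_i<i$ arises from an admissible $\sigma$, as one sees by inserting the points into a linear order one at a time. Hence the lowest $\ell$ bits of the numbers $c_i$ together range over all strings of length $\ell h\ge N$. Let $f(\sigma)$ be the value of $\varphi$ on the first $N$ of these bits.

The function $f$ has a circuit of negations and binary conjunctions, of depth $O(\log^2m+\log|\varphi|)$, whose inputs are the statements "$i\sigma=j$" for $i,j\le2h$. Indeed, each comparison is a disjunction of $O(m^2)$ conjunctions, and each $c_i$ is computed by a balanced tree of adders. The formula $\varphi$ can be rebalanced to logarithmic depth in polynomial time [14].

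Fix a 3-cycle $\gamma$ that maps $1$ to $m$. A *term* is a product of constant permutations and copies of $\sigma^{\pm1}$. It *represents* a statement if, for every admissible $\sigma$, it equals $\gamma$ when the statement is true and the identity when it is false. The commutator of $\sigma^{-1}(i\;\,m)\sigma=(i\sigma\;\,m)$ with $(j\;\,m{-}1)$ is the identity if $i\sigma\ne j$. Otherwise it is a 3-cycle that depends only on $j$. All 3-cycles are conjugate, so a conjugate of this term represents "$i\sigma=j$".

If $T$ represents a statement, then $\gamma T^{-1}$ represents its negation. Two 3-cycles with exactly one common point have a 3-cycle as their commutator. So there are constants $\xi,\eta$ with $[\xi^{-1}\gamma\xi,\eta^{-1}\gamma\eta]=\gamma$. If $T$ and $T'$ represent two statements, then $[\xi^{-1}T\xi,\eta^{-1}T'\eta]$ represents their conjunction. We obtain a term of length $2^{O(\log^2m)}|\varphi|^{O(1)}$ that represents $f$.

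Write each constant as a product of polynomially many copies of $\rho_2$ and $\rho_3$. Replace $\sigma^{-1}$ by $\sigma^{\lambda-1}$, where $\lambda=\operatorname{lcm}(1,\dots,m)=2^{O(m)}$ by Chebyshev's bound. This gives the required sequence. ∎

Put $r=6m+1$, and define $u,v,e_i$ as in Section 3. For admissible $\sigma$, define a bijection $\pi_\sigma:\{1,\dots,r\}\to\{0,\dots,r-1\}$ by $\pi_\sigma(r)=0$ and
$$\pi_\sigma((a-1)m+x)=(a+2)m+x\rho_a,\qquad \pi_\sigma((a+2)m+x)=(a-1)m+x$$
for $a\in\{1,2,3\}$ and $1\le x\le m$. For $i\ge m-1$, the value $\pi_\sigma(i)$ does not depend on $\sigma$, and we write it as $\pi(i)$.

Let $M_\sigma$ be the machine of the first shape in which $H=S$ and $A_i=B_{\pi_\sigma(i)}$ for all $i$. Its halting rule on 0 outputs 0, and on a blank it always halts with output 1.

Define the following words, where $m-1\le i\le r$ and $a\in\{1,2,3\}$:
$$y_i=1\,v^{\,e_r-e_{\pi(i)+1}}\,0\,v^{\,e_i+e_{\pi(i)}},\qquad o_a=v^{(3-a)m}\,1\,v^{am},$$
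$$z_0=1\,v^{\,r-2m-1}\,o_{a_1}\cdots o_{a_L},\qquad z=z_0\,(11)^K\,v^{KG}.$$
Here $G=e_{3m}+e_{6m}$ and $K=|z_0|e_r+1$. Let
$$w_1=u0,\qquad w_2=u\,u\,y_r\,y_{r-1}\cdots y_{m-1}\,z.$$
The instance consists of the triples $(w_1,0,|w_1|)$ and $(w_2,1,|w_2|+1)$, with $s=r+1$. It can be written down in time $2^{O(m)}|\varphi|^{O(1)}$.

Say that a machine *survives* a word if it reads the whole word without halting or emptying its stack. In the first shape, reading $v$ replaces a top symbol $A_{i+1}$ by $A_iA_iA_i$. By induction,
$$v^{e_i-e_j}\text{ replaces a top symbol }A_i\text{ by }A_j\qquad(0\le j\le i\le r).\tag{4}$$
For $i<r$ this also holds in the second shape. In both shapes, $u$ takes the stack $S$ to the stack $H$.

Define the *load* of a stack $A_{i_1}\cdots A_{i_d}H$ to be $e_{i_1}+\dots+e_{i_d}$. Since $H$ halts on 0, property (4) shows that in the first shape
$$\text{the machine survives }v^E\text{ from such a stack if and only if the load is at least }E.\tag{5}$$

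**Claim 4.2.** A machine of size at most $s$ that matches both triples has the same rules on 0 and 1 as some $M_\sigma$. Conversely, every $M_\sigma$ survives $uuy_r\cdots y_{m-1}$ and ends with the stack $S$.

*Proof.* The two words first differ in cell $|w_1|$. By Observation 1.1 and Theorem 3.1, a matching machine has one of the two shapes. Its only halting rule on 0 or 1 outputs 0, so it must survive $w_2$.

After the first $u$, the stack is $H$. If $H=B_j$ for some $j$, then the prefix $1v^{2e_j}$ of the second $u$ empties the stack. Hence $H=S$, and after the second $u$ the stack is again $S$. In particular, every $B_j$ is one of the $A_i$.

Next comes $y_r=1v^{e_r-1}0v^{e_r}$. In both shapes, $1v^{e_r-1}$ takes $S$ to $A_1H$, and the following 0 gives $B_0H$. If $B_0=A_i$ with $i<r$, then $H$ reaches the top after $e_i<e_r$ copies of $v$, and the machine halts. If $B_0=A_r$ and the machine has the second shape, the same happens after $1+2e_{r-1}<e_r$ copies. So the machine has the first shape, $A_r=B_0=B_{\pi(r)}$, and the stack after $y_r$ is $H=S$.

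Now let $m-1\le i<r$ and $j=\pi(i)$. Suppose that $A_{i'}=B_{\pi(i')}$ for all $i'>i$, and that the stack before $y_i$ is $S$. As $\pi$ is injective, $B_j=A_{i'}$ for some $i'\le i$. By (4), the prefix $1v^{e_r-e_{j+1}}0$ of $y_i$ produces the stack $B_jA_jH$, whose load is $e_{i'}+e_j$. By (5), the machine survives the remaining $v^{e_i+e_j}$ only if $i'=i$. In that case it ends with the stack $H=S$.

Thus $A_i=B_{\pi(i)}$ for all $i\ge m-1$. The remaining symbols $A_1,\dots,A_{m-2}$ must be $B_{3m+1},\dots,B_{4m-2}$ in some order, and this order defines an admissible $\sigma$. The same computations prove the converse. ∎

**Claim 4.3.** Starting with the stack $S$, the machine $M_\sigma$ survives $z$ if and only if $\rho_{a_1}\cdots\rho_{a_L}$ maps $1$ to $m$.

*Proof.* Suppose the top symbol is $A_i$. If $i\ge2$, then $v$ replaces it by three copies of $A_{i-1}$. If $i<r$, then the letter 1 replaces it by two copies of $A_{\pi_\sigma(i)}$, and $\pi_\sigma(i)\ge1$.

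The prefix $1v^{r-2m-1}$ of $z_0$ therefore leaves $A_{2m+1}$ on top. The three parts of $o_a$ change the index of the top symbol as follows:
$$2m+x\ \longmapsto\ (a-1)m+x\ \longmapsto\ (a+2)m+x\rho_a\ \longmapsto\ 2m+x\rho_a.$$
After $z_0$, the stack consists of at most $|z_0|$ symbols $A_i$ above $H$. The top symbol is $A_{2m+x}$, where $x$ is the image of 1 under $\rho_{a_1}\cdots\rho_{a_L}$.

Reading $11$ replaces a top symbol $A_{2m+x}$ by
$$A_{2m+x'}\,A_{2m+x'}\,A_{5m+x'},\qquad x'=x\rho_3.$$
Note that $x'=m$ if and only if $x=m$. The two symbols left under the new top contribute $G$ to the load if $x=m$, and at most $G-1$ otherwise. So after $(11)^K$, the load is at least $KG$ in the first case. In the second case it is at most $|z_0|e_r+K(G-1)<KG$. Now apply (5). ∎

If $\varphi$ is satisfiable, then the three claims give a machine $M_\sigma$ that survives $w_2$. It outputs 1 on $w_2$ at step $|w_2|+1$, and it outputs 0 on $w_1$ at step $|w_1|$. Conversely, a matching machine of size at most $s$ agrees with some $M_\sigma$ on 0 and 1 and survives $w_2$. By Claims 4.3 and 4.1, $\varphi$ is then satisfiable. This proves the theorem. ∎

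**Corollary 4.1.** Assume ETH and fix $k\ge2$. Then $k$-PIP cannot be solved in time $n^{o(\log\log n)}$. It lies in NP, but is neither in P nor NP-hard.

*Proof.* Apply Theorem 4.1 to a 3-CNF with $N$ variables and no repeated clauses. The resulting instance has length $n\le2^{O(N/\log N)}$, so $\log n\log\log n=O(N)$. An algorithm with running time $n^{o(\log\log n)}$ would therefore solve 3-SAT in time $2^{o(N)}$. Membership in NP is part of Proposition 2.1. If the problem were NP-hard, the same proposition would solve 3-SAT in quasi-polynomial time. ∎

## 5 Comparison with Turing Machines

**Theorem 5.1.** For every fixed $k\ge2$, $k$-IIP is P-complete under logspace truth-table reductions. Hardness holds for two triples and a constant number of states.

*Proof.* Membership in P is Wehar's theorem [15, Theorem 4.1]. For hardness, we take the work alphabet to be fixed, and we count steps as in Definition 1.1. We reduce from the P-complete circuit value problem [11]. The gates are numbered, and each is a constant or the NAND of two earlier gates. Let $z_j$ be the value of gate $j$.

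We use inference to obtain short lists of candidates for the values of a few gates, and then recover $z$ from the lists. The recovery argument is in the style of Beigel's nonspeedup theorem [2]. A related use of candidate lists for P appears in [3].

Fix a Turing machine $I$ that moves its input head right in every step, keeps a one-bit register in its state, and reads its input as a sequence of three-bit instructions. The eight instructions are:

- move the work head left, or move it right;
- set the register to 0, or set it to 1;
- load the scanned work cell into the register, or store the register in it;
- replace the register by its NAND with the scanned work cell;
- halt with output 1 if the register is 1.

An instruction is carried out when its third bit is read. On an input blank, $I$ halts with output 0. Let $s_0$ be the number of states of $I$, and let $R$ be the number of machines with at most $s_0$ states. Both are constants.

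For each set $J$ of at most $R$ gates, we can write the following program $P_J$ in logarithmic space. It first evaluates the circuit, storing $z_j$ in work cell $j$. Then, for each $y\in\{0,1\}^J$ in turn, it computes in the register whether $z|_J=y$, using spare cells, and issues the conditional halt. Let $P_{J,y}$ be the prefix that ends with this instruction, and let $P^-_{J,y}$ be that prefix without its last bit. We query the instance
$$(P_{J,y},1,t),\quad(P^-_{J,y},0,t),\qquad t=|P_{J,y}|,\quad s=s_0.$$
These queries are nonadaptive and polynomial in number. Let $L_J$ be the set of $y$ for which the answer is yes.

The machine $I$ shows that $z|_J\in L_J$. By Observation 1.1, a machine that matches the instance for $y$ halts on $P_J$ at exactly step $|P_{J,y}|$. Each machine thus accounts for at most one $y$, and $|L_J|\le R$.

Call a partial assignment to the gates *refuted* if its domain is contained in some $J$, with $|J|\le R$, such that no member of $L_J$ extends it. No restriction of $z$ is refuted. We claim that there is a set $T$ of fewer than $R$ gates such that, for every $j\notin T$, extending $z|_T$ by the wrong value at $j$ gives a refuted assignment.

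Suppose not. Then we can successively choose distinct gates $j_1,\dots,j_R$ such that, for each $i$, the assignment that is correct on $j_1,\dots,j_{i-1}$ and wrong on $j_i$ is not refuted. For $J=\{j_1,\dots,j_R\}$, the list $L_J$ contains an extension of each of these assignments. These $R$ extensions differ from one another and from $z|_J$, which contradicts $|L_J|\le R$.

Finally, try every set $T$ of fewer than $R$ gates and every assignment $y$ to it. Extend $y$ by giving each gate $j\notin T$ the value 1 exactly when $y\cup\{j\mapsto0\}$ is refuted. Given the query answers, each bit of this candidate can be computed in logarithmic space, so we can check the candidate against every gate. Only $z$ passes the check, and by the claim $z$ is among the candidates. We report its value at the output gate. ∎

## 6 Conclusion

Wehar [15] left the space complexity of $k$-IIP open. By Theorem 5.1, for $k\ge2$ the problem is in L if and only if $\mathrm P=\mathrm L$, and it is in NC if and only if $\mathrm P=\mathrm{NC}$.

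He also drew attention to the small amount of nondeterminism that inference needs. For Turing machines and a fixed number of triples, $O(\log n)$ guessed bits suffice for a polynomial time algorithm. For pushdown machines, $O(\log n\log\log n)$ bits suffice, and under ETH $o(\log n\log\log n)$ bits do not. The machines built in Claim 2.1 and Theorem 4.1 have one state and always move right. Both bounds therefore remain valid if we only allow one-way machines, real-time machines, or machines with one state.

The lower bound relies on an exact count of rules and on the first deadline being as small as possible. We have not proved that the minimum size is hard to approximate, or that the problem stays hard when both deadlines have slack. The proof also uses a growing stack alphabet. It remains open whether the same lower bound holds when the stack alphabet is binary and only states are counted.
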